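\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\Z{\mathbb Z}\def\R{\mathbb R}\def\E{\mathbb E}\def\He{\mathbb H}
\def\F{\mathcal F}\def\N{\mathcal N}\def\HH{\mathcal H}\def\A{\mathcal A}
\def\G{\mathsf G}\def\dd{\mathbf d}\def\eps{\varepsilon}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\adj}{adj}

\title{The Poincar\'e inequality and sub-logarithmic fluctuations for a
Heisenberg group spin system with quartic interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spins on $\Z^2$ with values in the Heisenberg group, with no phase and
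with the left-invariant quartic interaction
$\frac\beta2\|g_x^{-1}g_{x+e_i}-I\|_2^2$. We take $\beta$ large and boundary
conditions that are periodic up to the centre of the group. Uniformly in the
volume, we prove that a horizontal coordinate of $g_0^{-1}g_x$ has variance
$(2+O(\beta^{-1}))(1+\frac{3}{4\pi\beta}\log|x|)^{2/3}-2$, as the Ricci flow
predicts. The mean square Carnot--Carath\'eodory distance between distant spins
is also of order $(\log|x|)^{2/3}$. The horizontal field satisfies the
Poincar\'e inequality of the free field, up to a factor $5$. These results come
from a dimension-free theorem for a class of quartic measures that are not
log-concave.
\end{abstract}

\section{Introduction}

Coercive inequalities are a basic means of controlling the fluctuations of a
Gibbs measure uniformly in the volume. For unbounded spins the classical
criteria require interactions with bounded mixed derivatives; see Yoshida
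\cite{Y}, Bodineau and Helffer \cite{BH} and Otto and Reznikoff \cite{OR}.
Inglis and Papageorgiou \cite{IP} and Konstantopoulos and Papageorgiou \cite{KP}
treated interactions of higher order, with spins in the Heisenberg group as the
main application. In \cite{KP} the phase, that is, the one-site potential, has
to dominate the interaction. In the example given there the interaction depends
only on the distances of the two spins from the identity.

We consider the opposite situation. If the interaction is invariant under the
group, then it is the group law that raises its order: the squared norm of
$g^{-1}g'-I$ is a non-convex polynomial of degree four. We remove the phase
altogether and ask what coercivity this interaction provides by itself. In two
dimensions the answer is unusual. A real field with a uniformly convex gradient
interaction has increments of variance comparable to $\log|x|$ \cite{BLL,BL}. We
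show that at low temperature the Heisenberg field fluctuates less, with the
variance of order $(\log|x|)^{2/3}$.

Our system is a lattice sigma model with a nilpotent target. Such models have
been studied perturbatively by Baaquie and Yim \cite{BY} and Kharuk \cite{Kh},
and a lattice version with a compact quotient as target appears in Bacq
\emph{et al.}\ \cite{BCDE}. According to Friedan \cite{F}, the effective metric
of a sigma model should follow the Ricci flow as the scale grows. We have found
no rigorous verification of this for the Heisenberg group. For hyperbolic
targets, Spencer and Zirnbauer \cite{SZ} integrated out Gaussian variables and
obtained a convex action. We also integrate out Gaussian variables, but we have
convexity only in an averaged sense, which suffices.

There is a close relation to diffusion in a divergence-free drift. Given one
horizontal coordinate, the other is Gaussian. Its covariance is a discrete
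analogue of the symmetrized Green operator of a diffusion whose stream function
is the first coordinate. For a free field as stream function, the diffusivity
grows like $\sqrt{\log}$; see T\'oth and Valk\'o \cite{TV}, Cannizzaro
\emph{et al.}\ \cite{CHT}, Chatzigeorgiou \emph{et al.}\ \cite{CMOW} and
Armstrong \emph{et al.}\ \cite{ABK}. Here the stream function is the unknown
non-Gaussian field itself. We therefore argue differently: a Poincar\'e
inequality is proved first, and it closes the Dyson equation for the covariance.
The closed equation is familiar from melonic field theories \cite{Be}. The idea
that one norm can control all crossing terms comes from random matrix theory;
see Bandeira, Boedihardjo and van Handel \cite{BBH}.

\subsection{General framework}

Let $E_1,E_2,E_3$ be finite-dimensional Euclidean spaces and $T$ a trilinear
form on their product. Define $B_v:E_1\to E_3$ by $\<w,B_vu\>=T(u,v,w)$. We study
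the probability measure
\begin{equation}\label{nu}
\nu(du\,dv)=Z^{-1}\exp\big(-\tfrac12|u|^2-\tfrac12|v|^2-\tfrac12|B_vu|^2\big)\,du\,dv
\end{equation}
on $E_1\times E_2$. Unless $T=0$, it is not log-concave.

Inserting $x\in E_i$ in the $i$th slot of $T$ gives an operator $B_x$ between
the other two spaces. Let $\mu_i$ be the probability measure on $E_i$ with
density proportional to $e^{-|x|^2/2}\det(1+B_x^*B_x)^{-1/2}$, and let $G_i$ be
its covariance. Then $\mu_1,\mu_2$ are the marginals of $\nu$, and $\mu_2,\mu_3$
are the marginals of the analogous measure on $E_2\times E_3$. Hence
\begin{equation}\label{Gs}
G_1=\mu_2\big((1+B_v^*B_v)^{-1}\big),\qquad G_3=\mu_2\big((1+B_vB_v^*)^{-1}\big).
\end{equation}
We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The constants $C$, and
those implied by $O(\cdot)$, are universal.

\subsection{The Heisenberg group}

We realize $\He$ as the group of matrices
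\[
g=(u,v,z)=\begin{pmatrix}1&u&z\\0&1&v\\0&0&1\end{pmatrix},\qquad
g^{-1}g'=\big(u'-u,\ v'-v,\ z'-z-u(v'-v)\big).
\]
The coordinates $u,v$ are called horizontal. The centre is $\{(0,0,z)\}$, and
Lebesgue measure is a Haar measure. The Carnot--Carath\'eodory distance $\dd(g)$
from the identity, for the fields $\partial_u$ and $\partial_v+u\partial_z$,
satisfies
\begin{equation}\label{cc}
u^2+v^2\le\dd(g)^2\le C(u^2+v^2+|z|).
\end{equation}

Let $\Lambda=(\Z/L\Z)^2$. A configuration is a map $g:\Z^2\to\He$ with $g_0=I$
and $g_{x+Le_i}=c_ig_x$, where $c_1,c_2$ are central and are not fixed. Thus $u$
and $v$ are periodic, and $\nabla z$ is an arbitrary periodic closed $1$-form.
Here $\nabla_if(x)=f(x+e_i)-f(x)$. The Hamiltonian is
\begin{equation}\label{ham}
H=\frac\beta2\sum_{x\in\Lambda}\sum_{i=1,2}\|g_x^{-1}g_{x+e_i}-I\|_2^2
=\frac\beta2\sum_{x,i}\big[(\nabla_iu)^2+(\nabla_iv)^2+(\nabla_iz-u\nabla_iv)^2\big].
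\end{equation}
We denote by $\E$ the expectation for the probability measure proportional to
$e^{-H}$ times Lebesgue measure. This measure is invariant under
$g\mapsto(g_{x'}^{-1}g_{x'+x})_x$ for every site $x'$.

\section{Assumptions and main results}

For a finite family $a=(a_r)$ of vectors put
$[a]=\|\sum_ra_r\otimes a_r\|_2=(\sum_{r,r'}\<a_r,a_{r'}\>^2)^{1/2}$. We call a
bilinear map $\tau$ between Euclidean spaces \emph{$\eps$-bounded} if, for all
finite families,
\[
\sum_{r,s}|\tau(a_r,b_s)|^2\le\eps\,[a]\,[b].
\]
This property is preserved if $\tau$ is composed with contractions in its
arguments or in its value.

\medskip\noindent\textbf{The main assumption $(\mathrm H_\eps)$.}
The three bilinear maps obtained from $T$ by leaving one slot free are
$\eps$-bounded.

\begin{thm}\label{general}
Assume $(\mathrm H_\eps)$ with $\eps\le1/48$.
\begin{enumerate}
\item[(i)] For every smooth Lipschitz $f$, $\var_\nu f\le5\,\nu|\nabla f|^2$.
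\item[(ii)] For $h\in E_1$ and orthonormal bases $(e_i)$ of $E_2$ and $(e'_j)$ of $E_3$,
\[
\<h,G_1^{-1}h\>=e^{O(\eps)}\Big(|h|^2+\sum_{i,j}T(h,G_2^{1/2}e_i,G_3^{1/2}e'_j)^2\Big).
\]
The same holds with the three spaces permuted.
\item[(iii)] For every operator $X:E_2\to E_1$,
$\nu\big(\<u,Xv\>^2\big)\le2\|G_1^{1/2}XG_2^{1/2}\|_2^2$.
\end{enumerate}
\end{thm}

The assumption does not make the sum in (ii) small. In our application that sum
is unbounded as the volume grows, so $\nu$ is not a small perturbation of the
underlying Gaussian measure.

\subsection{The case of the Heisenberg group}

Put
\[
\Theta(r)=\Big(1+\frac{3}{4\pi\beta}\log r\Big)^{2/3}.
\]

\begin{thm}\label{main}
There are $\beta_0$ and $C$ such that, for the system \eqref{ham}, all
$\beta\ge\beta_0$, all $L$ and all $x\in\Z^2$ with $1\le|x|\le L/2$, we have
$\E u_x^2=\E v_x^2$ and
\begin{equation}\label{mainest}
\big|\E u_x^2-2(\Theta(|x|)-1)\big|\le\frac C\beta\,\Theta(|x|),\qquad
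\E z_x^2\le C\,\Theta(|x|)^2 .
\end{equation}
If moreover $\log|x|\ge\beta$, then
\begin{equation}\label{dist}
C^{-1}\Big(\frac{\log|x|}\beta\Big)^{2/3}\le\E\,\dd(g_0^{-1}g_x)^2
\le C\Big(\frac{\log|x|}\beta\Big)^{2/3}.
\end{equation}
\end{thm}

\begin{cor}\label{infinite}
Let $\beta\ge\beta_0$. The measures above are tight as $L\to\infty$. Every limit
point has stationary increments, satisfies the Dobrushin--Lanford--Ruelle
equations for \eqref{ham} in finite subsets of $\Z^2\setminus\{0\}$, and obeys
\eqref{mainest} for all $x\ne0$ and \eqref{dist} for $\log|x|\ge\beta$.
\end{cor}

In the next theorem we allow a phase $\frac12\beta m^2(u_x^2+v_x^2)$ at each
site of $\Lambda$. If $m>0$, the normalization $g_0=I$ is replaced by $z_0=0$.

\begin{thm}\label{gap}
Let $\beta\ge\beta_0$ and $m\ge0$. Let $f$ be a smooth Lipschitz function of the
horizontal coordinates, depending only on their increments if $m=0$. With
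$\Delta$ the lattice Laplacian,
\[
\var f\le\frac5\beta\,\E\Big[\<\partial_uf,(m^2-\Delta)^{-1}\partial_uf\>
+\<\partial_vf,(m^2-\Delta)^{-1}\partial_vf\>\Big].
\]
\end{thm}

For $m>0$ this is a Poincar\'e inequality for horizontal observables with the
volume-independent constant $5/(\beta m^2)$. The phase is of lower order than
the interaction, and $\beta_0$ does not depend on it.

Let us compare \eqref{mainest} with the prediction of \cite{F}; this comparison
is not used in the proofs. For the metric $a(du^2+dv^2)+c(dz-u\,dv)^2$, the flow
with velocity $-\mathrm{Ric}/2\pi$ reads $a'=c/(4\pi a)$, $c'=-c^2/(4\pi a^2)$;
see \cite{IJ}. Starting from $a=c=\beta$ we get
$a(t)=\beta(1+3t/(4\pi\beta))^{1/3}$. The predicted variance
$\int_0^{\log|x|}dt/(\pi a(t))$ is exactly $2(\Theta(|x|)-1)$.

Theorem \ref{main} gives the exact exponent at each fixed $\beta\ge\beta_0$, and
the prefactor up to $1+O(1/\beta)$. Its proof uses a symmetry of the particular
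interaction \eqref{ham}. We do not treat high temperatures, and we do not prove
a log-Sobolev inequality.

The paper is organized as follows. Section \ref{coercive} contains a coercive
inequality for the conditional measures. In Section \ref{poinc} we deduce the
Poincar\'e inequality, and in Section \ref{dyson} we complete the proof of
Theorem \ref{general}. Section \ref{example} treats the Heisenberg group.

\section{A coercive inequality for the conditional measures}\label{coercive}

In Sections \ref{coercive}--\ref{dyson} we assume $(\mathrm H_\eps)$ and put
$\eta=4\eps\le1/12$ and $\delta=\eta/(1-\eta)$. On $\F=E_1\oplus E_3$ define
\[
A_v=\begin{pmatrix}0&-B_v^*\\B_v&0\end{pmatrix},\qquad M=M_v=(1+A_v)^{-1}.
\]
Since $A_v$ is antisymmetric, $M$ is a contraction, $M^*=M_{-v}$,
$\partial_hM=-MA_hM$, and
\[
S=S_v:=\tfrac12(M+M^*)=M^*M=MM^*=(1+B_v^*B_v)^{-1}\oplus(1+B_vB_v^*)^{-1}.
\]
The form $\<y,A_vx\>$ is a difference of two copies of $T$ composed with
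projections. By the triangle inequality it satisfies $(\mathrm H_\eta)$. We fix
an orthonormal basis $(e_i)$ of $E_2$ and write $A_i=A_{e_i}$.

Exchanging $E_1$ and $E_2$ gives operators $\tilde A_u,\tilde M_u$ on
$E_2\oplus E_3$. Let $P$ be the projection of this space onto $E_2$. Under
$\nu$, given $u$, the vector $v$ is centred Gaussian with covariance
\begin{equation}\label{Cu}
C_u=P\tilde M_uP^*=P\tilde M_u\tilde M_u^*P^*\le1 .
\end{equation}

\begin{lem}\label{cross}
Let $\tau,\tau'$ be $\eta$-bounded with values in the same space. For tensors
$X=\sum_ra_r\otimes a'_r$ and $Y=\sum_sb_s\otimes b'_s$,
\[
\Big|\sum_{r,s}\<\tau(a_r,b_s),\tau'(a'_r,b'_s)\>\Big|\le\eta\|X\|_2\|Y\|_2 .
\]
In particular, let $N$ be a contraction of $\F$, and let $(f_i)$ be the image of
$(e_i)$ under a contraction. For every operator $X$ on $\F$ and all $x_i\in\F$,
\begin{equation}\label{cr}
\sum_{i,j}\tr(XA_iNA_j)^2\le\eta^2\|X\|_2^2,\qquad
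\sum_l\Big|\sum_iA_{f_i}NA_lx_i\Big|^2\le\eta^2\sum_i|x_i|^2 .
\end{equation}
\end{lem}

\begin{proof}
The sum depends only on $X$ and $Y$. By the singular value decomposition we may
choose the families so that $[a]=[a']=\|X\|_2$ and $[b]=[b']=\|Y\|_2$. The
Cauchy--Schwarz inequality then gives the first claim.

Both bounds in \eqref{cr} follow by duality. For the first, pair with
$Y=\sum_sb_s\otimes b'_s$ and write $X=\sum_ra'_ra_r^*$. The result is
$-\sum_{r,s}\<A_{b_s}a_r,NA_{b'_s}a'_r\>$. For the second, pair with vectors
$y_l$. The result is $-\sum_{l,i}\<A_{f_i}y_l,NA_{e_l}x_i\>$, and the two tensors
are $\sum_ly_l\otimes e_l$ and $\sum_if_i\otimes x_i$.
\end{proof}

We call a random operator $R$ \emph{stable} if its mean $\bar R$ is symmetric
and positive definite and, for every operator $Y$ with values in the space on
which $R$ acts,
\[
\E\|Y^*(R-\bar R)Y\|_2^2\le\delta\,\|Y^*\bar RY\|_2^2 .
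\]

\begin{lem}\label{stable}
(a) Let $\pi$ be an even probability measure on $E_2$ with Poincar\'e constant
at most $1$. Under $\pi$, the operators $M$ and $S$ are stable and have the same
mean.

(b) Let $R,R'$ be stable, with any joint law. For every operator $X$ between
their spaces,
\[
\big|\E\tr(RX^*R'X)-\tr(\bar RX^*\bar R'X)\big|\le\delta\tr(\bar RX^*\bar R'X).
\]
\end{lem}

\begin{proof}
(a) Evenness gives $\pi M=\pi M^*=\pi S=:\bar M$. Let
$V=\pi\|Y^*(M-\bar M)Y\|_2^2$. We apply the Poincar\'e inequality to each entry,
and then $(\mathrm H_\eta)$ to the columns of $M^*Y$ and $MY$. Both families have
Gram matrix $Y^*SY$, so
\[
V\le\pi\sum_i\|Y^*MA_iMY\|_2^2\le\eta\,\pi\|Y^*SY\|_2^2
\le\eta\,\pi\|Y^*MY\|_2^2=\eta\big(\|Y^*\bar MY\|_2^2+V\big).
\]
Hence $M$ is stable, and so is its symmetric part.

(b) Take a singular value decomposition
$\bar R'^{1/2}X\bar R^{1/2}=U'\sigma U^*$. Put $Y=\bar R^{-1/2}U\sigma^{1/2}$ and
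$Y'=\bar R'^{-1/2}U'\sigma^{1/2}$. Then $X=Y'Y^*$ and
$Y^*\bar RY=Y'^*\bar R'Y'=\sigma$. Moreover
$\tr(RX^*R'X)=\tr\big((Y^*RY)(Y'^*R'Y')\big)$. The mean of this trace is
$\|\sigma\|_2^2=\tr(\bar RX^*\bar R'X)$ plus a covariance. By Cauchy--Schwarz the
covariance is at most $\delta\|\sigma\|_2^2$ in absolute value.
\end{proof}

The density of $\mu_2$ is proportional to $e^{-|v|^2/2-W(v)}$, where
$W=\frac12\log\det(1+A_v)$. We compare the Hessian $\HH$ of $W$ with a
nonnegative form $\N$:
\[
\HH(h,h')=\tfrac12\tr(MA_h^*MA_{h'}),\qquad \N(h,h')=\tfrac12\tr(SA_h^*SA_{h'}).
\]
Both are regarded also as symmetric operators on $E_2$ depending on $v$. Note that
\begin{equation}\label{Nnorm}
\|R_1A_hR_2\|_2^2=2\N(h,h)\qquad\text{for }R_1,R_2\in\{M,M^*\}.
\end{equation}

\begin{lem}\label{deriv}
For $Q=\HH$ and for $Q=\N$ we have $\sum_i|(\partial_iQ)h|^2\le2\eta^2\N(h,h)$.
\end{lem}

\begin{proof}
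Both are averages of forms $Q(h,h')=\frac12\tr(R_1A_h^*R_2A_{h'})$ with
$R_1,R_2\in\{M,M^*\}$. For such a form, with $X=R_1A_h^*R_2$,
\[
\partial_iQ(h,e_j)=\pm\tfrac12\tr(XA_jR_1A_i)\pm\tfrac12\tr(XA_iR_2A_j).
\]
Now use the first bound in \eqref{cr}, and \eqref{Nnorm}.
\end{proof}

The next inequality plays the part of the U-bounds in \cite{HZ,KP}. It absorbs
the negative part of the Hessian into a Dirichlet form.

\begin{prop}\label{ubound}
Let $\gamma$ be a centred Gaussian measure on $E_2$ with covariance
$0<C_\gamma\le1$. For every smooth compactly supported vector field $\xi$,
\[
\gamma\big(\HH(\xi,\xi)\big)+\gamma\|\nabla\xi\|_2^2\ge\tfrac12\gamma\big(\N(\xi,\xi)\big).
\]
\end{prop}

\begin{proof}
Let $P_t\varphi(v)=\int\varphi(e^{-t}v+\sqrt{1-e^{-2t}}\,v')\gamma(dv')$. Recall
the covariance identity
\[
\operatorname{Cov}_\gamma(\psi,\varphi)=\int_0^\infty e^{-t}\,
\gamma\<C_\gamma\nabla\psi,P_t\nabla\varphi\>\,dt .
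\]
Put $K=\gamma\|\nabla\xi\|_2^2$ and
$\mathsf n=\sup_{t\ge0}\gamma\<\xi,(P_t\N)\xi\>$. The latter is finite because
$\N$ is bounded.

Let $Q$ be $\HH$ or $P_s\N$. We apply the identity to the entries of
$\xi\otimes\xi$ and of $Q$, in a basis in which $C_\gamma$ has diagonal entries
$c_i\le1$:
\[
\gamma\<\xi,(Q-\gamma Q)\xi\>=2\int_0^\infty e^{-t}\sum_ic_i\,
\gamma\<\partial_i\xi,(P_t\partial_iQ)\xi\>\,dt .
\]
Jensen's inequality and Lemma \ref{deriv} give
$\gamma\sum_i|(P_t\partial_iQ)\xi|^2\le2\eta^2\mathsf n$. Therefore
\begin{equation}\label{osc}
|\gamma\<\xi,(Q-\gamma Q)\xi\>|\le2\eta\sqrt{2K\mathsf n}\le2\eta(K+\mathsf n).
\end{equation}
Let $\bar M=\gamma M$ and
$d=\gamma\big(\frac12\tr(\bar MA_\xi^*\bar MA_\xi)\big)$. By Lemma \ref{stable},
both $\gamma\<\xi,(\gamma\HH)\xi\>$ and $\gamma\<\xi,(\gamma\N)\xi\>$ lie between
$(1-\delta)d$ and $(1+\delta)d$. So \eqref{osc} yields
\[
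\mathsf n\le(1+\delta)d+2\eta(K+\mathsf n),\qquad
\gamma\big(\HH(\xi,\xi)\big)\ge(1-\delta)d-2\eta(K+\mathsf n).
\]
Since $(1-\delta)/(1+\delta)=1-2\eta$, we obtain
$\gamma(\HH(\xi,\xi))\ge(1-6\eta)\mathsf n-4\eta K\ge\frac12\mathsf n-K$. Finally
$\mathsf n\ge\gamma(\N(\xi,\xi))$.
\end{proof}

\section{Sweeping out and the Poincar\'e inequality}\label{poinc}

We first prove an inequality of Brascamp--Lieb type for the marginal, by
H\"ormander's duality argument.

\begin{prop}\label{BLprop}
For smooth Lipschitz $f$ on $E_2$,
\[
\var_{\mu_2}f\le\mu_2\<\nabla f,(1+\tfrac12\N)^{-1}\nabla f\>.
\]
In particular each $\mu_i$ has Poincar\'e constant at most $1$.
\end{prop}

\begin{proof}
Let $\mathcal L=\Delta-\<v+\nabla W,\nabla\>$ and $\varphi\in C_c^\infty(E_2)$.
By \eqref{Cu}, $\mu_2$ is a mixture of Gaussian measures to which Proposition
\ref{ubound} applies. Bochner's formula thus gives
\[
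\mu_2\big((\mathcal L\varphi)^2\big)
=\mu_2\big(\|\nabla^2\varphi\|_2^2+|\nabla\varphi|^2+\HH(\nabla\varphi,\nabla\varphi)\big)
\ge\mu_2\<\nabla\varphi,(1+\tfrac12\N)\nabla\varphi\>.
\]
Hence
\[
\big(\mu_2(f\mathcal L\varphi)\big)^2=\big(\mu_2\<\nabla f,\nabla\varphi\>\big)^2
\le\mu_2\<\nabla f,(1+\tfrac12\N)^{-1}\nabla f\>\;\mu_2\big((\mathcal L\varphi)^2\big).
\]
For any smooth positive density on Euclidean space, the functions
$\mathcal L\varphi$ are dense among the square integrable functions of mean zero
(see for instance \cite{CFM}). This proves the inequality. The last claim follows
because $(\mathrm H_\eps)$ is symmetric in the three spaces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(i)]
Let $\zeta$ be a standard Gaussian vector in $\F$, and let $P_1$ be the
projection onto $E_1$. Given $v$, the vector $u$ has the law of $P_1M_v\zeta$.
Put
\[
\bar f(v)=\nu(f\mid v)=\E f(P_1M_v\zeta,v),\quad
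a=\nu(|\nabla_uf|^2\mid v),\quad b=\nu(|\nabla_vf|^2\mid v).
\]
We differentiate under the expectation. By \eqref{Nnorm},
$\E|MA_hM\zeta|^2=2\N(h,h)$, so
\[
(\partial_h\bar f)^2\le\big(|h|\sqrt b+\sqrt{2\N(h,h)\,a}\big)^2
\le\big(|h|^2+\tfrac12\N(h,h)\big)(b+4a).
\]
This is the sweeping out inequality
$\<\nabla\bar f,(1+\frac12\N)^{-1}\nabla\bar f\>\le b+4a$. Proposition
\ref{BLprop} gives $\var\bar f\le\mu_2(b+4a)$, and the Gaussian Poincar\'e
inequality gives $\var(f\mid v)\le a$. Adding the two proves (i).
\end{proof}

\section{The Dyson equation}\label{dyson}

By \eqref{Gs}, $\G:=\mu_2M=\mu_2S=G_1\oplus G_3$. Proposition \ref{BLprop} and
Lemma \ref{stable}(a) show that $S_v$ and $C_u$ are stable under $\nu$. Hence,
for every $X:E_2\to\F$,
\begin{equation}\label{fact}
\big|\nu\tr(C_uX^*S_vX)-\tr(G_2X^*\G X)\big|\le\delta\tr(G_2X^*\G X).
\end{equation}
Below, $f_i=C_u^{1/2}e_i$. Given $u$, we have $v=\sum_i\zeta_if_i$ with
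independent standard Gaussian $\zeta_i$.

\begin{proof}[Proof of Theorem \ref{general}(ii)]
Put $\Sigma=\sum_iA_{f_i}^*MA_{f_i}$ and $\bar\Sigma=\nu\Sigma$. We average the
identity $1=M+MA_v$ and integrate by parts in $\zeta$. This gives
$1=\G+\nu(M\Sigma)$, that is,
\begin{equation}\label{SD}
1-\G(1+\bar\Sigma)=\nu\big(M(\Sigma-\bar\Sigma)\big).
\end{equation}
For $h\in\F$ define $X_h:E_2\to\F$ by $X_he=A_eh$. Then
$\<y,\Sigma h\>=\tr(C_uX_y^*MX_h)$, and
\[
q:=\<h,\Sigma h\>=\tr(C_uX_h^*SX_h)=\sum_i|MA_{f_i}h|^2 .
\]

We claim that the gradients of $\Sigma h$ in $v$ and in $u$ both have squared
Hilbert--Schmidt norm at most $\eta^2q$. The derivative in the direction $e_l$
of $E_2$ is $\sum_iA_{f_i}MA_l(MA_{f_i}h)$, so the second bound in \eqref{cr}
settles the first case.

For the second case, let $(u_l)$ be an orthonormal basis of $E_1$ and let
$y_l\in\F$. Put $Z=MX_hP\tilde M$ and write $Z=\sum_ra_r(a'_r)^*$. By
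\eqref{Cu}, $\|Z\|_2^2=q$ and
\[
\sum_l\<y_l,\partial_{u_l}\Sigma h\>
=-\sum_l\tr(\tilde A_{u_l}\tilde MP^*X_{y_l}^*Z)
=\sum_{l,r}\<\tilde A_{u_l}a'_r,\tilde MP^*X_{y_l}^*a_r\>.
\]
The maps $(u',a')\mapsto\tilde A_{u'}a'$ and $(y,a)\mapsto X_y^*a$ are
$\eta$-bounded. By Lemma \ref{cross} the last sum is at most
$\eta\sqrt q\,(\sum_l|y_l|^2)^{1/2}$, which proves the claim.

Part (i) now gives $\nu|(\Sigma-\bar\Sigma)h|^2\le10\eta^2\<h,\bar\Sigma h\>$. Put
$a=\<h,\G^{-1}h\>$ and $b=\<h,(1+\bar\Sigma)h\>$. Apply \eqref{SD} to $h$ and
take the inner product with $\G^{-1}h$. Since $\nu|M^*\G^{-1}h|^2=a$, we find
$|a-b|\le4\eta\sqrt{ab}$, and so $|\log(a/b)|\le4\eta$. It remains to use
\eqref{fact} with $X=X_h$ and $h\in E_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(iii)]
Regard $X$ as a map into $\F$. Then $\nu(\<u,Xv\>^2)=\mu_2\<Xv,M_vXv\>$. Fix $u$,
let $\gamma$ be the conditional law of $v$, and put
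\[
x_i=Xf_i,\qquad q=\sum_i|Mx_i|^2=\tr(C_uX^*SX),\qquad
\sigma(v)=\sum_iA_{f_i}M_vx_i .
\]
Two integrations by parts in $\zeta$ give
\[
\gamma\<Xv,MXv\>=\gamma\Big(q-\sum_{i,j}\<A_{f_j}M^*x_i,MA_{f_i}Mx_j\>
-\<\sigma(-v),M\sigma(v)\>\Big).
\]
By Lemma \ref{cross} the double sum is at most $\eta q$ in absolute value. For
the last term write $\sigma(\pm v)=\bar\sigma+\rho_\pm$, where
$\bar\sigma=\gamma\sigma$. We have
$\<\bar\sigma,M\bar\sigma\>=|M\bar\sigma|^2=|M^*\bar\sigma|^2$, so
\[
-\<\sigma(-v),M\sigma(v)\>\le-|M\bar\sigma|^2+|M\bar\sigma|(|\rho_+|+|\rho_-|)
+|\rho_+||\rho_-|\le|\rho_+|^2+|\rho_-|^2 .
\]
The Gaussian Poincar\'e inequality and \eqref{cr} give
$\gamma|\rho_\pm|^2\le\eta^2\gamma q$. Thus
$\gamma\<Xv,MXv\>\le(1+\eta+2\eta^2)\gamma q$. We average over $u$ and use
\eqref{fact}, noting that $(1+\eta+2\eta^2)(1+\delta)\le2$.
\end{proof}

\section{The Heisenberg spin system}\label{example}

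Put $\lambda=1/\beta$, which is assumed small. We divide all three coordinates
by $\sqrt\lambda$ and keep their names. The second moments in Theorem \ref{main}
are then $\lambda$ times those of the new variables, and
\[
H=\tfrac12\sum_{x,i}\big[(\nabla_iu)^2+(\nabla_iv)^2+Y_i^2\big],\qquad
Y=\nabla z-\sqrt\lambda\,u\nabla v .
\]

Momenta lie in $\frac{2\pi}L\Z^2$ modulo $2\pi\Z^2$ and are represented in
$(-\pi,\pi]^2$. We write $\int_q$ for $L^{-2}\sum_{q\ne0}$, so that
$\int_{|q|\le\rho}1\le C\rho^2$. Let
\[
\alpha(k)=(e^{ik_1}-1,\,e^{ik_2}-1),\qquad\omega(k)=|\alpha(k)|^2 .
\]
Then $4\pi^{-2}|k|^2\le\omega(k)\le|k|^2$.

\subsection{Verification of the main assumption}

The form $\nabla z$ ranges over all closed forms. Integrating it out leaves the
component of $u\nabla v$ orthogonal to them. Its squared norm is
$\<J,(-\Delta)^{-1}J\>$, where $J$ is the curl of $u\nabla v$:
\[
J(x)=\nabla_1u(x)\nabla_2v(x+e_1)-\nabla_2u(x)\nabla_1v(x+e_2).
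\]
So the law of $(u,v)$ is \eqref{nu}. Each $E_i$ is the space of functions on
$\Lambda$ modulo constants, with squared norm $\sum_x|\nabla u(x)|^2$, and
\[
T(u,v,w)=\sqrt\lambda\sum_xw(x)J(x).
\]
The functions $\psi_p(x)=e^{ip\cdot x}/(L\sqrt{\omega(p)})$, $p\ne0$, form an
orthonormal basis of the complexified space. We have
$T(\psi_p,\psi_q,\psi_\ell)=0$ unless $p+q+\ell=0$. In that case
\[
T(\psi_p,\psi_q,\psi_\ell)=\frac{\sqrt\lambda}{L}\,
\frac{b(p,q)}{\sqrt{\omega(p)\omega(q)\omega(\ell)}},\qquad
b(p,q)=\alpha_1(p)e^{iq_1}\alpha_2(q)-\alpha_2(p)e^{iq_2}\alpha_1(q).
\]
Put $\kappa(p,q)=|b(p,q)|^2/(\omega(p)\omega(q)\omega(p+q))$, and $\kappa=0$ if
one of the three momenta vanishes.

The following exact symmetry is a lattice form of the duality, known in physics,
between the Heisenberg target and flat space with a constant three-form; compare
\cite{BCDE}.

\begin{lem}\label{trial}
We have $T(v,w,u)=T(u,v,w(\cdot+e_1+e_2))$. Consequently $G_1=G_2=G_3$, and
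\begin{equation}\label{kappa}
\kappa(p,q)\le C\max(|p|,|q|,|p+q|)^{-2}.
\end{equation}
\end{lem}

\begin{proof}
Write $P_j=e^{ip_j}$, $Q_j=e^{iq_j}$ and $R_j=e^{i\ell_j}=(P_jQ_j)^{-1}$.
Expanding,
\begin{align*}
b(p,q)&=P_1Q_1Q_2-P_2Q_1Q_2-P_1Q_1+P_2Q_2+Q_1-Q_2,\\
b(q,\ell)/(R_1R_2)&=Q_1-Q_2-Q_1/R_2+Q_2/R_1+1/R_2-1/R_1 .
\end{align*}
The right sides are equal, which is the stated identity. It shows that inserting
a given function in any of the three slots gives the same operator, up to
isometries and transposition. Hence $\mu_1=\mu_2=\mu_3$. By Cauchy--Schwarz,
$|b(p,q)|^2\le\omega(p)\omega(q)$. Since $|b|$ is invariant under cyclic
permutations of $(p,q,\ell)$, we get \eqref{kappa}.
\end{proof}

The next lemma is a version, for families of functions, of Wente's inequality
for Jacobians \cite{W}.

\begin{lem}\label{wente}
The form $T$ satisfies $(\mathrm H_\eps)$ with $\eps=C\lambda$, for every $L$.
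\end{lem}

\begin{proof}
By Lemma \ref{trial} it is enough to leave the third slot free. Given families
$(f_r)$ and $(h_s)$, let $\Gamma$ and $\Gamma'$ be the matrices of
$\sum f_r\otimes f_r$ and $\sum h_s\otimes h_s$ in the basis $(\psi_p)$. Then
\begin{align*}
\sum_{r,s}|T(f_r,h_s,\cdot)|^2
&\le\frac\lambda{L^2}\sum_{p+q=p'+q'}|\Gamma(p,p')||\Gamma'(q,q')|
\sqrt{\kappa(p,q)\kappa(p',q')}\\
&\le\frac\lambda{L^2}\sum_k\sum_{p,q}\kappa(p,q)\,|\Gamma(p,p-k)|\,|\Gamma'(q,q+k)| .
\end{align*}
The second step uses $2\sqrt{\kappa\kappa'}\le\kappa+\kappa'$ and the Hermitian
symmetry of $\Gamma$ and $\Gamma'$. Now
$\int_q\max(|p|,|q|)^{-2}|q|^{-1}\le C|p|^{-1}$. By \eqref{kappa} and Schur's
test, the kernel $L^{-2}\kappa(p,q)$ has norm at most $C$ on $\ell^2$. We use
this for each $k$ and then apply Cauchy--Schwarz in $k$. The resulting bound is
$C\lambda\|\Gamma\|_2\|\Gamma'\|_2=C\lambda[f][h]$.
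\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
For $m=0$ this is Theorem \ref{general}(i) in the original units. For $m>0$, let
$E_1=E_2$ be the space of all functions on $\Lambda$, with squared norm
$\sum(|\nabla u|^2+m^2u^2)$. The map to functions modulo constants is a
contraction, so $(\mathrm H_\eps)$ holds with the same $\eps$.
\end{proof}

\subsection{Solution of the Dyson equation}

From now on $m=0$. By translation invariance, the common covariance in Lemma
\ref{trial} acts on $\psi_k$ as multiplication by a number
$G(k)=G(-k)\in(0,1]$. Theorem \ref{general}(ii), applied to the real and
imaginary parts of $\psi_k$, gives
\begin{equation}\label{dy}
\frac1{G(k)}=(1+O(\lambda))\Big(1+\lambda\int_q\kappa(k,q)G(q)G(k+q)\Big).
\end{equation}
The Hamiltonian is not invariant under rotation by a right angle, so we must
allow the effective stiffness to be a matrix. Let
$\A_j=\{q\in\R^2:2^{-j-1}<|q|\le2^{-j}\}$ for $j\ge0$, let $q^\perp=(-q_2,q_1)$,
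and put
\[
D_j=I+\lambda\sum_{i<j}\int_{\A_i}\frac{q^\perp\otimes q^\perp}{|q|^4}\,G(q)^2,\qquad
y_j=\det D_j,\qquad\phi_j(q)=\frac{|q|^2}{q\cdot D_jq}.
\]
Then $I\le D_j\le D_{j+1}\le D_j+C\lambda I$ and $0<\phi_j\le1$.

We need two estimates that are uniform in the anisotropy. Let $f:\R^2\to[0,1]$
be supported in $\{|q|\le\rho\}$, with $\rho\ge1/L$. Suppose that its total
variation on each horizontal and each vertical line is at most $C$. Then, with
$k$ and the summation variable $q$ in $\frac{2\pi}L\Z^2$,
\begin{equation}\label{bv}
\frac1{L^2}\sum_q|f(q+k)-f(q)|\le C\rho|k|,\qquad
\Big|\frac1{L^2}\sum_qf(q)-\frac1{4\pi^2}\int_{\R^2}f\Big|\le\frac{C\rho}L .
\end{equation}
Indeed, at most $CL\rho$ lattice lines meet the support. This gives the first
bound for one lattice step, and the general case follows by telescoping. For the
second bound, replace the sums by integrals in one variable at a time.

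A ratio of quadratic forms, restricted to an annulus, has a bounded number of
monotone pieces on every line. So \eqref{bv} applies to such functions when they
take values in $[0,1]$. In particular, for any symmetric $D\ge I$ and $2^j\le L$,
\begin{equation}\label{ann}
\int_{\A_j}\frac1{q\cdot Dq}=\frac{\log2}{2\pi\sqrt{\det D}}+O(2^j/L).
\end{equation}

\begin{lem}\label{stiff}
For every momentum $k\in\A_j$ we have $G(k)=(1+O(\lambda))\phi_j(k)$.
\end{lem}

\begin{proof}
Let $U$ be the union of the $\A_i$ with $3\le i\le j-4$. By \eqref{kappa}, the
momenta $q\notin U$ contribute $O(\lambda)$ to the bracket in \eqref{dy}. Put
$w(q)=(k\cdot q^\perp)^2|k|^{-2}|q|^{-4}$. For $q\in U$, Taylor expansion gives
\[
\kappa(k,q)=w(q)+O(|q|^{-1}+|k||q|^{-3}),\qquad w(q+k)=w(q)+O(|k||q|^{-3}).
\]
These errors contribute $O(\lambda)$, and so does shifting $U$ by $k$. We write
$G(q)G(q+k)$ as the mean of the two squares minus half the squared difference.
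Then \eqref{dy} becomes
\begin{equation}\label{defect}
\frac1{G(k)}=(1+O(\lambda))\Big(\frac1{\phi_j(k)}-\mathcal E+O(\lambda)\Big),\qquad
\mathcal E=\frac\lambda2\int_Uw(q)\big(G(q+k)-G(q)\big)^2 .
\end{equation}

We argue by induction on $j$. Suppose that $|G/\phi_i-1|\le K\lambda$ on $\A_i$
for all $i<j$, where $K\ge2$ and $K^2\lambda\le1$. If $q\in\A_i\subset U$, then
$q+k\in\A_{i-1}\cup\A_i\cup\A_{i+1}$. Also $\phi_{i\pm1}=(1+O(\lambda))\phi_i$.
Hence
\[
|G(q+k)-G(q)|\le CK\lambda G(q)+C|\phi_i(q+k)-\phi_i(q)| .
\]
By \eqref{bv}, applied to $\phi_i$ restricted to these three annuli,
\[
\int_{\A_i}|q|^{-2}|\phi_i(q+k)-\phi_i(q)|^2\le C2^i|k| .
\]
Summing over $i$ gives $\mathcal E\le CK^2\lambda^2/\phi_j(k)+C\lambda$. So
\eqref{defect} yields $|G(k)/\phi_j(k)-1|\le C_1(\lambda+K^2\lambda^2)\le2C_1\lambda$,
with $C_1\ge1$ independent of $K$. The choice $K=2C_1$ closes the induction for
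small $\lambda$. It starts because $U$ is empty for $j\le6$.
\end{proof}

\begin{lem}\label{det}
Let $s_j=\int_{\A_j}(q\cdot D_jq)^{-1}$. For $2^n\le L$,
\[
y_n-1=(1+O(\lambda))\,\lambda\sum_{j<n}s_j,\qquad y_n=(1+O(\lambda))\,\Theta(2^n).
\]
\end{lem}

\begin{proof}
Let $V=D_{j+1}-D_j$. For $2\times2$ matrices,
\[
\det(D_j+V)=y_j+\tr(V\adj D_j)+\det V .
\]
Since $0\le V\le C\lambda I$ and $\adj D_j\ge I$, the last term is nonnegative
and at most $C\lambda$ times the middle one. Also
$q^\perp\cdot(\adj D_j)q^\perp=q\cdot D_jq$. Lemma \ref{stiff} therefore gives
$y_{j+1}-y_j=(1+O(\lambda))\lambda s_j$, which proves the first claim. In
particular $y_{j+1}=(1+O(\lambda))y_j$. By \eqref{ann},
\[
y_{j+1}^{3/2}-y_j^{3/2}=(1+O(\lambda))\frac{3\lambda\log2}{4\pi}
+O\big(\lambda\sqrt{y_j}\,2^j/L\big).
\]
Sum over $j<n$. The last terms add up to $O(\lambda\sqrt{y_n})$, and the second
claim follows.
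\end{proof}

\subsection{Proof of Theorem \ref{main}}

Choose $n$ with $2^n\le|x|<2^{n+1}$ and put $y=y_n$. By Lemma \ref{det},
$y=(1+O(\lambda))\Theta(|x|)$.

\medskip\noindent\textbf{The horizontal coordinates.}
We have
\[
\lambda\E u_x^2=\lambda\E v_x^2=2\lambda\int_q(1-\cos q\cdot x)\frac{G(q)}{\omega(q)} .
\]
The regions $|q|>1$ and $|q|\le2^{-n}$ contribute $O(\lambda)$, and so does
replacing $\omega(q)$ by $|q|^2$. By Lemma \ref{stiff},
\[
\lambda\E u_x^2=(2+O(\lambda))\,\lambda\sum_{j<n}(s_j-c_j)+O(\lambda),\qquad
c_j=\int_{\A_j}\frac{\cos q\cdot x}{q\cdot D_jq}.
\]
Since $|x|\le L/2$, there is $k\in\frac{2\pi}L\Z^2$ on a coordinate axis with
$k\cdot x\in[\pi/2,3\pi/2]$ and $|k|\le C/|x|$. Shifting $q$ by $k$ multiplies
$e^{iq\cdot x}$ by $e^{ik\cdot x}$, and $|1-e^{ik\cdot x}|\ge1$. So \eqref{bv}
gives $|c_j|\le C2^j/|x|$, and $\sum_{j<n}|c_j|\le C$. Lemma \ref{det} now gives
\[
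\lambda\E u_x^2=(2+O(\lambda))(y-1)+O(\lambda),
\]
which is the first estimate in \eqref{mainest}.

\medskip\noindent\textbf{The vertical coordinate.}
We express $z_x$ through a unit flow from $0$ to $x$ adapted to $D=D_n$. Let
\begin{equation}\label{Dprime}
D'=\adj D=yD^{-1}=I+\lambda\int_{2^{-n}<|q|\le1}\frac{q\otimes q}{|q|^4}G(q)^2,\qquad
N(k)=\alpha(k)\cdot D\overline{\alpha(k)} .
\end{equation}
Both $D$ and $D'$ lie between $I$ and $yI$. Define a real periodic vector field
$\theta$ through $\hat\theta(k)=\sum_{x'\in\Lambda}\theta(x')e^{ik\cdot x'}$ by
\[
\hat\theta(0)=x,\qquad
\hat\theta(k)=(e^{ik\cdot x}-1)\,D\overline{\alpha(k)}/N(k)\quad(k\ne0).
\]
Then $\hat\theta(k)\cdot\alpha(k)=e^{ik\cdot x}-1$. A closed form is the sum of a
constant and the gradient of a periodic function, so
\[
z_x=\sum\theta\cdot\nabla z=\sum\theta\cdot Y+\sqrt\lambda\,X(u,v),\qquad
X(u,v)=\sum_{x'}(u_{x'}-u_0)\,\theta(x')\cdot\nabla v(x').
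\]
Given $u$, the pair $(\nabla v,Y)$ is a standard Gaussian vector in a linear
subspace. Hence $\E(\sum\theta\cdot Y)^2\le\sum|\theta|^2$. With Theorem
\ref{general}(iii) we get
\begin{equation}\label{zx}
\lambda\E z_x^2\le2\lambda\sum|\theta|^2
+C\lambda^2\int_p\int_q|\hat X(p,q)|^2\,\frac{G(p)G(q)}{|p|^2|q|^2},
\end{equation}
where, with $k=p+q$,
\begin{equation}\label{Xhat}
\hat X(p,q)=\hat\theta(k)\cdot\alpha(q)-(e^{iq\cdot x}-1)
=\hat\theta(k)\cdot(\alpha(q)-\alpha(k))+e^{iq\cdot x}(e^{ip\cdot x}-1).
\end{equation}

We first bound the energy of the flow:
\begin{equation}\label{energy}
\lambda\sum|\theta|^2\le\mathcal I:=\frac\lambda{L^2}\sum_k
\overline{\hat\theta(k)}\cdot D'\hat\theta(k)\le Cy^2 .
\end{equation}
For $k\ne0$ the summand equals $y|e^{ik\cdot x}-1|^2/N(k)$, and for all $k$ it is
at most $Cy|x|^2$. So $|k|\le2^{-n}$ contributes at most $C\lambda y$. Since
$N\ge\omega$, the region $|k|>\frac12y^{-1/2}$ contributes at most
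$C\lambda y(1+\log y)$. For $|k|\le y^{-1/2}$ we have
$N(k)\ge\frac14k\cdot Dk$, because $|\alpha(k)-ik|\le|k|^2/2$. By \eqref{ann},
the remaining annuli contribute at most $C\lambda y(ny^{-1/2}+1)$. As
$\lambda n\le Cy^{3/2}$, this proves \eqref{energy}.

Now let $\chi(q)=\min(1,|q||x|)$. We use the first form of \eqref{Xhat} when
$|q|>2|k|$ or $|q|\le|p|$, and the second otherwise. This gives
\[
|\hat X(p,q)|^2\le C\chi(p)\chi(q)+
\begin{cases}
C|\hat\theta(k)|^2\min(|p|,|q|)^2,&|q|\le2|k|,\\
C|\hat\theta(k)\cdot\alpha(q)|^2,&|q|>2|k|.
\end{cases}
\]
We estimate the three resulting parts of the last term of \eqref{zx}.

By Lemmas \ref{stiff} and \ref{det}, $\lambda\int_q\chi(q)G(q)|q|^{-2}\le Cy$. So
the first part is at most $Cy^2$.

In the second part the integrand is at most $C|\hat\theta(k)|^2|k|^{-2}$, since
$\max(|p|,|q|)\ge|k|/2$. Summing over $|q|\le2|k|$ and then over $k$ gives at
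most $C\lambda\mathcal I$.

In the third part $|p|$ and $|q|$ are comparable and both exceed $|k|$. We use
$2G(p)G(q)\le G(p)^2+G(q)^2$ and
$\alpha(q)=iq+O(|q|^2)=-ip+O(|k|+|q|^2)$. For fixed $k$ this gives
\[
\lambda\int_{|q|>2|k|}|\hat\theta(k)\cdot\alpha(q)|^2\frac{G(p)G(q)}{|p|^2|q|^2}
\le C\lambda|\hat\theta(k)|^2
+C\lambda\int_{|k|<|q|\le1}\frac{|\hat\theta(k)\cdot q|^2}{|q|^4}G(q)^2 .
\]
We multiply by $\lambda L^{-2}$ and sum over $k$. By \eqref{Dprime}, the first
term and the range $|q|>2^{-n}$ contribute at most $C\mathcal I$. In the range
$|q|\le2^{-n}$ we sum first over the at most $CL^2|q|^2$ values of $k$, using
$|\hat\theta(k)|^2\le Cy|x|^2$. The result is at most
$C\lambda^2y|x|^24^{-n}\le C\lambda^2y$.

Thus $\lambda\E z_x^2\le Cy^2$, which completes \eqref{mainest}. For
$\log|x|\ge\beta$, the quantities $\Theta(|x|)$, $\Theta(|x|)-1$ and
$(\beta^{-1}\log|x|)^{2/3}$ are comparable. So \eqref{dist} follows from
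\eqref{mainest} and \eqref{cc}. \qed

\begin{proof}[Proof of Corollary \ref{infinite}]
Tightness follows from \eqref{mainest}, and stationarity of the increments passes
to the limit. For large $L$, the conditional law in a fixed finite set not
containing $0$ is given by the local specification of \eqref{ham}. This
specification is continuous in the boundary condition. To see this, dominate the
Gibbs weight by the product of the edge weights on a spanning forest rooted at
the boundary; the integral of that product is constant. Hence the
Dobrushin--Lanford--Ruelle equations pass to the limit.

Each of $u_x,v_x$ is a mixture of centred Gaussians whose variances are at most
that of the free field. Their fourth moments are therefore bounded in $L$, and
their second moments converge. The bound on $\E z_x^2$ is preserved by Fatou's
lemma, and \eqref{dist} follows as before.
\end{proof}

\end{document}
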